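# A Short Proof of the Convergence Guarantees for Parallel Mean-Field Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Okamoto, Zhou and Suzuki proved that, under a log-Sobolev inequality, a parallel Picard method for mean-field Langevin dynamics (MFLD) reaches accuracy $\varepsilon^2$ in $O(\log(d/\varepsilon^2))$ rounds, with infinitely or finitely many particles. We give a short proof that works in the Hilbert space of square-integrable random variables. A tangent inequality for the entropy replaces the Fokker–Planck equation, and one induction replaces the two-index recursion for the Picard error. The finite-particle system becomes a special case of the same estimate. We recover all five of their convergence theorems, for the same algorithms, under the same or weaker hypotheses.

## 1 Introduction

Training a two-layer neural network in the mean-field regime, like several other learning problems, amounts to minimizing $\mathcal L=F+\mathrm{Ent}$ over probability measures, with $F$ convex. The associated *mean-field Langevin dynamics* is

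$$\mathrm dX_t=-\nabla\frac{\delta F(\mu_t)}{\delta\mu}(X_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t,\qquad \mu_t=\mathrm{Law}(X_t).$$

It converges exponentially under a uniform *log-Sobolev inequality* (LSI) [NWS22, Chi22]. Its particle approximation does so up to a small bias under a *defective* LSI [CRW25, NLK⁺25].

The standard bounds for the Euler scheme ask for polynomially many sequential steps in $d/\varepsilon^2$. Okamoto, Zhou and Suzuki [OZS26] reduced the number of rounds to a logarithm by extending a parallel method for gradient Langevin dynamics (GLD), where $F$ is linear [ZS25a, ZS25b]. Their proof solves a two-index recursion through binomial sums and derives a conditional Fokker–Planck equation. It then estimates the discretization error three times: for the loss, for the KL divergence, and for the particle system. This suggests a question:

*Do all of these guarantees follow from one elementary estimate?*

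### 1.1 Our Contributions

We show that they do. Table 1 compares the two proofs.

**Infinite-particle MFLD.** We prove a descent inequality (Proposition 3.1) from two observations. First, the laws traversed in one step are those of a smooth curve in $L^2$, and the entropy has a quadratic lower support at each point of this curve. The loss can therefore be differentiated without a PDE or stochastic calculus. Second, the wave-like algorithm computes the ordinary Picard iterates on the whole time horizon, so its blocks can be ignored in the analysis. The main theorem, [OZS26, Theorem 3.4], follows by Grönwall's inequality. The KL and Fisher information guarantees each take a few more lines.

**Finite-particle MFLD.** The particle algorithm is the infinite-particle algorithm for a linear functional in dimension $dP$. Proposition 3.1 applies to it unchanged and gives [OZS26, Theorems 4.2 and 4.3].

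Table 1: The steps of the two proofs.

| Step | [OZS26] | This paper |
|---|---|---|
| Dissipation | Conditional Fokker–Planck equation (Lemmas B.5, B.8, C.4) | Tangent inequality in $L^2$ (Lemma B.1) |
| Picard error | Four recursions and binomial sums (Lemmas B.3, B.4) | One induction (Lemma B.2) |
| Drift error | Three estimates (Lemmas B.6, B.9, C.5) | Two triangle inequalities, giving (9) |
| Particles | Analysis repeated (Lemmas C.2–C.5) | Substitution of $dP$ for $d$ |

No result of [OZS26] is used. Beyond textbook facts, we quote only the Otto–Villani theorem, and only for the KL guarantee.

### 1.2 Relation to Prior Work

**Prior work on MFLD.** The algorithms and guarantees are due to [OZS26], whose proof is the only earlier one we know. The entropy sandwich comes from [NWS22, Chi22], and the bounds on the particle loss from [CRW25, NLK⁺25]. We include their short proofs. Lifting functionals of measures to $L^2$ is Lions's idea; see [CD18].

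**Prior work on parallel algorithms for GLD.** Like [OZS26], we interpolate between grid points [VW19] and absorb part of the drift error into the Fisher information [CEL⁺22, BCE⁺22, ACV24]. Picard iteration over a whole trajectory is used for sampling in [SBE⁺23, ADH26, WBG⁺26]. In particular, [ADH26, Lemma 12] proves its convergence on long horizons. Our version uses Bielecki's exponential weight [Bie56].

**Prior work on entropy under Gaussian smoothing.** Tweedie's formula [Efr11] and the semiconvexity of the log-density of a Gaussian mixture are classical. Polyanskiy and Wu [PW16] compare entropies along a coupling using the regularity of such densities, and Rioul [Rio11] proves de Bruijn's identity without the heat equation. Lemma B.1 is in the same spirit. Its conclusion is the familiar dissipation formula; our contribution is the short route to it.

## 2 Preliminaries

### 2.1 Infinite-Particle MFLD

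Let $F:\mathcal P_2(\mathbb R^d)\to\mathbb R$ have a $C^1$ first variation $f_\mu=\frac{\delta F(\mu)}{\delta\mu}$. Put $\mathcal L=F+\mathrm{Ent}$, where $\mathrm{Ent}(\mu)=\int\mu\log\mu$. We keep the standing conventions of [OZS26]:

- $F$ is linearly convex, that is, $F(\nu)\ge F(\mu)+\int f_\mu\,\mathrm d(\nu-\mu)$.
- The *proximal Gibbs distribution* $\pi[\mu]\propto e^{-f_\mu}$ belongs to $\mathcal P_2(\mathbb R^d)$.
- There is a stationary distribution $\pi^*=\pi[\pi^*]$.

We write $|\cdot|$ for the Euclidean norm. For random vectors in $L^2$, we write $\langle Y,Z\rangle=\mathbb E[Y\cdot Z]$ and $\|Y\|^2=\langle Y,Y\rangle$.

**Assumption 2.1 (Smoothness).** For all $\mu,\nu,x,y$,
$$|\nabla f_\mu(x)-\nabla f_\nu(y)|\le L_1W_2(\mu,\nu)+L_2|x-y|.$$

This assumption is in force throughout. Set $L=L_1\vee L_2$ and $K=L_1+L_2\le2L$. Since $W_2(\mathrm{Law}\,Y,\mathrm{Law}\,Z)\le\|Y-Z\|$, the *lifted drift* $G(Y)=\nabla f_{\mathrm{Law}\,Y}(Y)$ satisfies

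$$\|G(Y)-G(Z)\|\le K\|Y-Z\|.\tag{1}$$

Let $\mathsf{KL}(\mu\|\nu)=\mathbb E_\mu\log\frac\mu\nu$ and $\mathsf{FI}(\mu\|\nu)=\mathbb E_\mu|\nabla\log\frac\mu\nu|^2$. If $Z\sim\mu$ has *score* $S=\nabla\log\mu(Z)$, then

$$\mathsf{FI}(\mu\|\pi[\mu])=\|S+G(Z)\|^2.\tag{2}$$

### 2.2 Finite-Particle MFLD

For $\mathbf x=(x^1,\dots,x^P)\in(\mathbb R^d)^P$, let $\rho_{\mathbf x}=\frac1P\sum_i\delta_{x^i}$ and $V(\mathbf x)=PF(\rho_{\mathbf x})$. The particle loss and its minimizer are

$$\mathcal L^{(P)}(\mu)=\int V\,\mathrm d\mu+\mathrm{Ent}(\mu),\qquad \mu_*^{(P)}\propto e^{-V}.$$

Convexity bounds $e^{-V}$ by a multiple of $(\pi^*)^{\otimes P}$, so $\mu_*^{(P)}$ is well defined and has a finite second moment.

### 2.3 Concepts for Computational Complexity Analysis

A *query* evaluates $\nabla f_\mu(x)$ at one pair $(\mu,x)$. A *round* is a batch of queries that depend only on the answers from earlier rounds. *Adaptive complexity* counts the rounds needed to bring the error below $\varepsilon^2$. As in [OZS26], asymptotic notation treats problem parameters other than $d$ and $\varepsilon$ as constants.

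### 2.4 Assumptions for Convergence Guarantees

A measure $\nu$ satisfies $\mathrm{LSI}(\alpha)$ if $\mathsf{KL}(\mu\|\nu)\le\frac1{2\alpha}\mathsf{FI}(\mu\|\nu)$ for all $\mu$.

**Assumption 2.2 (Uniform LSI).** Every $\pi[\mu]$ satisfies $\mathrm{LSI}(\alpha)$.

**Assumption 2.3 (Conditions for the defective LSI).** Under $\mu_*^{(P)}$, every conditional law of one particle given the others satisfies $\mathrm{LSI}(\alpha)$. Moreover, there is $b>0$ such that, whenever $\mathbf x$ and $\mathbf y$ differ in one particle,
$$F(\rho_{\mathbf y})-F(\rho_{\mathbf x})-\int f_{\rho_{\mathbf x}}\,\mathrm d(\rho_{\mathbf y}-\rho_{\mathbf x})\le \frac b{P^2}.$$

Together with convexity, this is Assumption 2.6 of [OZS26]. The linear regularizer separated out there affects neither convexity nor the last display.

## 3 Parallel Picard Method for Infinite-Particle MFLD

Section 3.1 rewrites the algorithm, and Sections 3.2 and 3.3 state the guarantees. The complete proofs are in Appendix B.

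### 3.1 Parallel Algorithm for Infinite-Particle MFLD

Fix positive integers $N,M,J$ and a width $h>0$. Put $\eta=h/M$ and $T=Nh$, and let $X_0\sim\mu^0\in\mathcal P_2(\mathbb R^d)$ be independent of the Brownian motion $B$. Algorithm 1 of [OZS26] computes

$$x^j_{n,m}=x^j_{n,0}-\eta\sum_{m'<m}G(x^{j-1}_{n,m'})+\sqrt2\,(B_{nh+m\eta}-B_{nh})$$

for $0\le n<N$, $1\le m\le M$ and $1\le j\le J$. The boundary values are $x^0_{n,m}=x^j_{0,0}=X_0$ and $x^j_{n,0}=x^j_{n-1,M}$, and the output is $x^J_{N-1,M}$. Block $(n,j)$ needs only blocks $(n-1,j)$ and $(n,j-1)$, and is computed in round $n+j$. This takes $N+J-1$ rounds of at most $MJ$ queries.

Summing over consecutive blocks eliminates the index $n$. Indeed, $x^j_{n,m}=X^j_{nh+m\eta}$, where

$$X^0_t=X_0,\qquad X^j_t=X_0-\int_0^tG(X^{j-1}_{\underline s})\,\mathrm ds+\sqrt2\,B_t,\qquad \underline s=\eta\lfloor s/\eta\rfloor.\tag{3}$$

By induction, $X^j_t$ lies in $L^2$ and depends only on $X_0$ and $(B_s)_{s\le t}$. From now on $\mu_t=\mathrm{Law}(X^J_t)$, so the output has law $\mu_T$.

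### 3.2 Analysis: $O(\log d)$ Adaptive Complexity

Let $\Delta_0=\mathcal L(\mu^0)-\mathcal L(\pi^*)$ and $I_0=\mathsf{FI}(\mu^0\|\pi[\mu^0])$. We take $\mathrm{Ent}(\mu^0)$ and $I_0$ to be finite, since otherwise the theorems are vacuous. All errors are measured by

$$R=K^2d\eta+(I_0+22Kd)\,2^N9^{-J}.$$

The hypothesis $Lh\le\frac1{20}$ of [OZS26] implies our hypothesis $Kh\le\frac1{10}$, and it gives

$$R\le\frac{Ld}{5M}+(I_0+44Ld)\,0.5^{J-N}.\tag{4}$$

**Proposition 3.1 (Descent inequality).** If $Kh\le\frac1{10}$, then for almost every $t\in[0,T]$,

$$\frac{\mathrm d}{\mathrm dt}\mathcal L(\mu_t)\le-\frac12\mathsf{FI}(\mu_t\|\pi[\mu_t])+5R.$$

On each grid step $(a,a+\eta]$, the function $\mathcal L(\mu_t)$ is locally Lipschitz and $\limsup_{t\downarrow a}\mathcal L(\mu_t)\le\mathcal L(\mu_a)$. Hence integration and Grönwall's inequality apply across grid points.

**Convergence in the loss functional.** The following is the main theorem.

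**Theorem 3.2.** Under Assumption 2.2 and $Kh\le\frac1{10}$,

$$\mathcal L(\mu_T)-\mathcal L(\pi^*)\le e^{-\alpha Nh}\Delta_0+\frac{5R}\alpha.$$

By (4), this implies [OZS26, Theorem 3.4]. The factor $1/\alpha$ is suppressed in that statement and appears in its explicit form, [OZS26, Theorem B.11].

**Corollary 3.3.** Suppose also that $\Delta_0,I_0=O(d)$. Take $h=\frac1{20L}$ and the least positive integers $N$, $M$, $J-N$ with

$$N\ge\frac{20L}\alpha\log\frac{3\Delta_0}{\varepsilon^2},\qquad M\ge\frac{3Ld}{\alpha\varepsilon^2},\qquad J-N\ge\log_2\frac{15(I_0+44Ld)}{\alpha\varepsilon^2}.$$

Each of the three error terms is then at most $\varepsilon^2/3$. The algorithm uses $O(\log\frac d{\varepsilon^2})$ rounds of $O(\frac d{\varepsilon^2}\log\frac d{\varepsilon^2})$ queries.

**Convergence to the stationary distribution in KL.** When the interaction is weak, an LSI for $\pi^*$ alone suffices.

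**Theorem 3.4.** Suppose that $\pi^*$ satisfies $\mathrm{LSI}(\alpha)$ with $r=L_1/\alpha<\frac34$, and that $Kh\le\frac1{10}$. With $\gamma=\frac56-\frac{10}9r$,

$$\mathsf{KL}(\mu_T\|\pi^*)\le e^{-2\alpha\gamma Nh}\,\mathsf{KL}(\mu^0\|\pi^*)+\frac{15R}{\alpha\gamma}.$$

**Remark 3.5 (Comparison with [OZS26]).** Theorem 3.2 of [OZS26] assumes $r<\sqrt5/6$, in which case $\gamma>\frac25$. Its exponent has $\beta=\frac34-\frac92r^2-27L^2\eta^2$ in place of $\gamma$. Since $\gamma-\beta\ge\frac1{12}-\frac{10}9r+\frac92r^2>0$ for every $r$, Theorem 3.4 implies it.

### 3.3 Targets Beyond LSI

**Theorem 3.6.** If $Kh\le\frac1{10}$, then

$$\frac1T\int_0^T\mathsf{FI}(\mu_t\|\pi[\mu_t])\,\mathrm dt\le\frac{2\,\mathsf{KL}(\mu^0\|\pi[\mu^0])}{Nh}+10R.$$

By (4), this gives [OZS26, Theorem 3.7].

## 4 Parallel Picard Method for Finite-Particle MFLD

The proofs for this section are in Appendix C.

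### 4.1 Parallel Algorithm for Finite-Particle MFLD

The particle algorithms of [OZS26] run (3) in $(\mathbb R^d)^P$ with the drift $\mathbf x\mapsto(\nabla f_{\rho_{\mathbf x}}(x^i))_{i\le P}$. They use $N+J-1$ rounds of at most $PMJ$ queries. Again let $\mu_t$ be the law of the $J$-th iterate. Their Algorithm 2 stops at an independent uniform time and has output law $\bar\mu_T=\frac1T\int_0^T\mu_t\,\mathrm dt$. Their Algorithm 2′ has output law $\mu_T$.

Set $\Delta_0^{(P)}=\frac1P\mathcal L^{(P)}(\mu^0)-\mathcal L(\pi^*)$, $I_0^{(P)}=\mathsf{FI}(\mu^0\|\mu_*^{(P)})$ and

$$R_P=K^2dP\eta+(I_0^{(P)}+22KdP)\,2^N9^{-J}.$$

The bound (4) holds for $R_P$, with $dP$ and $I_0^{(P)}$ in place of $d$ and $I_0$.

### 4.2 Analysis: Convergence without LSI

**Theorem 4.1.** If $Kh\le\frac1{10}$, then
$$\mathsf{FI}(\bar\mu_T\|\mu_*^{(P)})\le\frac{2P\Delta_0^{(P)}}{Nh}+10R_P.$$

This gives [OZS26, Theorem 4.2].

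### 4.3 Analysis: $O(\log d)$ Adaptive Complexity under Defective LSI

**Theorem 4.2.** Under Assumption 2.3 and $Kh\le\frac1{10}$,

$$\frac1P\mathcal L^{(P)}(\mu_T)-\mathcal L(\pi^*)\le e^{-\alpha Nh}\Delta_0^{(P)}+\frac bP+\frac{5R_P}{\alpha P}.$$

This gives [OZS26, Theorem 4.3].

**Corollary 4.3.** Suppose also that $\Delta_0^{(P)}=O(d)$ and $I_0^{(P)}=O(dP)$. Take $P=\lceil2b/\varepsilon^2\rceil$, and choose the other parameters as in Corollary 3.3 with $(\Delta_0^{(P)},I_0^{(P)}/P,\varepsilon^2/2)$ in place of $(\Delta_0,I_0,\varepsilon^2)$. The error is at most $\varepsilon^2$ after $O(\log\frac d{\varepsilon^2})$ rounds of $O(\frac d{\varepsilon^4}\log\frac d{\varepsilon^2})$ queries.

## 5 Conclusion and Discussion

The five guarantees of [OZS26] follow from a tangent inequality for the entropy, the classical Picard estimate, and one bound on the drift error. The proof also yields small improvements. The condition $J\ge N$ is not needed, and the KL guarantee holds for $\alpha>\frac43L_1$ rather than $\alpha>\frac6{\sqrt5}L_1$. By (3), the same output can be computed in $J$ rounds of $MN$ queries. The orders of the complexity bounds in $d$ and $\varepsilon$ are unchanged.

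## A Useful Facts

The following facts are known. Part (b) is from [CEL⁺22], and part (c) is from [NWS22, Chi22].

**Lemma A.1.** Let $Z\sim\mu$ and $Y\sim\nu$ belong to $L^2$.

- (a) $|F(\nu)-F(\mu)-\langle G(Z),Y-Z\rangle|\le K\|Y-Z\|^2$.
- (b) $\|G(Z)\|^2\le\mathsf{FI}(\mu\|\pi[\mu])+2Kd$.
- (c) $\mathcal L(\mu)\le\mathcal L(\nu)+\mathsf{KL}(\mu\|\pi[\mu])$. In particular, $\pi^*$ minimizes $\mathcal L$.

*Proof.* (a) With $m_\theta=(1-\theta)\mu+\theta\nu$,

$$F(\nu)-F(\mu)=\int_0^1\mathbb E[f_{m_\theta}(Y)-f_{m_\theta}(Z)]\,\mathrm d\theta=\int_0^1\!\!\int_0^1\big\langle\nabla f_{m_\theta}(Z+s(Y-Z)),\,Y-Z\big\rangle\,\mathrm ds\,\mathrm d\theta.$$

Since $W_2(m_\theta,\mu)\le\|Y-Z\|$, the gradient in the integrand is within $K\|Y-Z\|$ of $G(Z)$ in $L^2$.

(b) We may assume that the Fisher information is finite, so the score $S$ lies in $L^2$. Then $\mu\nabla f_\mu$ and its weak divergence are integrable. Integration by parts gives $\langle S,G(Z)\rangle=-\mathbb E\Delta f_\mu(Z)\ge-Kd$. Now expand the square in (2).

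(c) We may assume that $\mathrm{Ent}(\nu)<\infty$. By convexity,
$$\mathcal L(\mu)-\mathcal L(\nu)\le\int f_\mu\,\mathrm d(\mu-\nu)+\mathrm{Ent}(\mu)-\mathrm{Ent}(\nu)=\mathsf{KL}(\mu\|\pi[\mu])-\mathsf{KL}(\nu\|\pi[\mu]).\qquad\square$$

## B Proofs for Section 3

### B.1 Proof of Proposition 3.1

We first differentiate the loss along one step with an arbitrary random drift $g$.

**Lemma B.1.** Let $Z_0,g\in L^2$ with $\mathrm{Ent}(\mathrm{Law}\,Z_0)<\infty$, and let $\xi\sim\mathcal N(0,I_d)$ be independent of $(Z_0,g)$. Put

$$Z_\tau=Z_0-\tau g+\sqrt{2\tau}\,\xi,\qquad \nu_\tau=\mathrm{Law}(Z_\tau),\qquad\ell(\tau)=\mathcal L(\nu_\tau).$$

Then $\ell$ is finite and locally Lipschitz on $(0,\infty)$, and $\limsup_{\tau\downarrow0}\ell(\tau)\le\ell(0)$. For almost every $\tau$,

$$\ell'(\tau)\le-u^2+u\,\|g-G(Z_\tau)\|,\qquad\text{where } u=\mathsf{FI}(\nu_\tau\|\pi[\nu_\tau])^{1/2}.$$

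*Proof.* Fix $\tau>0$ and write $A=Z_0-\tau g$. The density of $Z_\tau$ is

$$p(x)=c_\tau\,\mathbb E\,e^{-|x-A|^2/(4\tau)}=c_\tau\,e^{-|x|^2/(4\tau)}\;\mathbb E\,e^{(2x\cdot A-|A|^2)/(4\tau)}.$$

It is bounded and has a finite second moment, so $\ell(\tau)$ is finite. Differentiating the first expression gives Tweedie's formula for the score:

$$S_\tau=-\frac{\mathbb E[\xi\mid Z_\tau]}{\sqrt{2\tau}},\qquad\text{so}\qquad\|S_\tau\|\le\sqrt{\frac d{2\tau}}.\tag{5}$$

By the second expression and Hölder's inequality, $\log p(x)+|x|^2/(4\tau)$ is convex, so it lies above its tangent planes. Together with $\mathsf{KL}\ge0$, this gives, for every $Y\in L^2$,

$$\mathrm{Ent}(\mathrm{Law}\,Y)\ge\mathbb E\log p(Y)\ge\mathrm{Ent}(\nu_\tau)+\langle S_\tau,Y-Z_\tau\rangle-\frac{\|Y-Z_\tau\|^2}{4\tau}.\tag{6}$$

Take $Y=Z_\sigma$ and add Lemma A.1(a). With $U_\tau=S_\tau+G(Z_\tau)$, we get

$$\ell(\sigma)-\ell(\tau)\ge\langle U_\tau,Z_\sigma-Z_\tau\rangle-\Big(K+\frac1{4\tau}\Big)\|Z_\sigma-Z_\tau\|^2.\tag{7}$$

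On $(0,\infty)$, the curve $Z_\tau$ is smooth in $L^2$ and $\|U_\tau\|$ is locally bounded. Thus (7), used also with $\sigma$ and $\tau$ exchanged, shows that $\ell$ is locally Lipschitz. At a point of differentiability, let $\sigma\to\tau$ from both sides in (7) to obtain

$$\ell'(\tau)=\Big\langle U_\tau,\frac\xi{\sqrt{2\tau}}-g\Big\rangle=-\langle U_\tau,S_\tau+g\rangle=-\|U_\tau\|^2-\langle U_\tau,g-G(Z_\tau)\rangle.$$

The middle equality uses (5) and the fact that $U_\tau$ is a function of $Z_\tau$. Since $\|U_\tau\|=u$ by (2), Cauchy–Schwarz gives the bound on $\ell'$.

Finally, take $Y=Z_0+\sqrt{2\tau}\,\xi$ in (6). Its law is a mixture of translates of $\nu_0$, so $\mathrm{Ent}(\mathrm{Law}\,Y)\le\mathrm{Ent}(\nu_0)$. As $Y-Z_\tau=\tau g$, we obtain
$$\mathrm{Ent}(\nu_\tau)\le\mathrm{Ent}(\nu_0)+\sqrt{d\tau/2}\,\|g\|+\tau\|g\|^2/4.$$
Also $F(\nu_\tau)\to F(\nu_0)$ by Lemma A.1(a). This proves the claim at $\tau=0$. $\square$

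Next we bound the Picard error.

**Lemma B.2.** If $Kh\le\frac1{10}$, then $\delta=\sup_{t\le T}\|X^J_t-X^{J-1}_t\|$ satisfies $K^2(\delta^2+d\eta)\le R$.

*Proof.* Let $D_j(t)=\|X^j_t-X^{j-1}_t\|$ and $C^2=h^2\|G(X_0)\|^2+2dh$. By (3) and (1),

$$D_1(t)=\sqrt{t^2\|G(X_0)\|^2+2dt}\le C\Big(1+\frac th\Big)\le3Ce^{t/(3h)},\qquad D_{j+1}(t)\le K\int_0^tD_j(\underline s)\,\mathrm ds.$$

Since $K\int_0^te^{s/(3h)}\,\mathrm ds\le\frac13e^{t/(3h)}$, induction gives $D_j(t)\le9C\,3^{-j}e^{t/(3h)}$. As $e^{2/3}<2$, it follows that $\delta^2\le81C^2\,2^N9^{-J}$. Lemma A.1(b) gives $K^2C^2\le(I_0+22Kd)/100$, and the claim follows. $\square$

*Proof of Proposition 3.1.* Fix a grid point $a$ and $t\in(a,a+\eta]$. With $g=G(X^{J-1}_a)$,

$$X^J_t=X^J_a-(t-a)g+\sqrt2\,(B_t-B_a).\tag{8}$$

The Brownian increment is independent of $(X^J_a,g)$. So $(X^J_t,g)$ has the law of $(Z_{t-a},g)$ in Lemma B.1, with $Z_0=X^J_a$. Applied to successive steps, that lemma gives the regularity claims and

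$$\frac{\mathrm d}{\mathrm dt}\mathcal L(\mu_t)\le-u^2+uE,\qquad u=\mathsf{FI}(\mu_t\|\pi[\mu_t])^{1/2},\quad E=\|g-G(X^J_t)\|.$$

It remains to bound $E$. We use the triangle inequality twice, first with (1) and (8), then with Lemma A.1(b):

$$E\le K\big(\delta+\eta\|g\|+\sqrt{2d\eta}\big),\qquad\|g\|\le E+u+\sqrt{2Kd}.$$

Substitute the second bound into the first. Since $K\eta\le\frac1{10}$ and $\sqrt2+\sqrt{1/5}<2$,
$$\tfrac9{10}E\le\tfrac1{10}u+K\delta+2K\sqrt{d\eta}\le\tfrac1{10}u+\sqrt{5R},$$
where the last step is Cauchy–Schwarz and Lemma B.2. Hence

$$E\le\tfrac19u+\tfrac52\sqrt R.\tag{9}$$

Therefore $-u^2+uE\le-\frac89u^2+\frac52u\sqrt R\le-\frac12u^2+5R$. $\square$

### B.2 Proofs of Theorems 3.2 and 3.6

Let $\Delta(t)=\mathcal L(\mu_t)-\mathcal L(\pi^*)$. By Lemma A.1(c), $0\le\Delta(t)\le\mathsf{KL}(\mu_t\|\pi[\mu_t])$.

Under Assumption 2.2, Proposition 3.1 therefore gives $\Delta'\le-\alpha\Delta+5R$. Grönwall's inequality proves Theorem 3.2.

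Without that assumption, integrating Proposition 3.1 gives
$$\frac12\int_0^T\mathsf{FI}(\mu_t\|\pi[\mu_t])\,\mathrm dt\le\Delta(0)-\Delta(T)+5RT\le\mathsf{KL}(\mu^0\|\pi[\mu^0])+5RT.$$
This is Theorem 3.6. $\square$

### B.3 Proof of Theorem 3.4

The Otto–Villani theorem [OV00] states that if $\pi^*$ satisfies $\mathrm{LSI}(\alpha)$, then $W_2^2(\mu,\pi^*)\le\frac2\alpha\mathsf{KL}(\mu\|\pi^*)$ for all $\mu\in\mathcal P_2(\mathbb R^d)$. With $v=\mathsf{FI}(\mu_t\|\pi^*)^{1/2}$, we thus have $W_2(\mu_t,\pi^*)\le v/\alpha$.

The linear functional $\mu\mapsto-\int\log\pi^*\,\mathrm d\mu$ satisfies Assumption 2.1. Its loss is $\mathsf{KL}(\cdot\|\pi^*)$ and its lifted drift is $G_*(Y)=\nabla f_{\pi^*}(Y)$. We have
$$\|G(X^J_t)-G_*(X^J_t)\|\le L_1W_2(\mu_t,\pi^*)\le rv.$$
Hence $u\le(1+r)v$ by (2), and (9) gives $\|g-G_*(X^J_t)\|\le\frac{1+10r}9v+\frac52\sqrt R$. Lemma B.1 for this linear functional now yields

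$$\frac{\mathrm d}{\mathrm dt}\mathsf{KL}(\mu_t\|\pi^*)\le-\frac{8-10r}9v^2+\frac52v\sqrt R\le-\gamma v^2+29R,$$

where we used $\frac52v\sqrt R\le\frac1{18}v^2+29R$. Since $v^2\ge2\alpha\,\mathsf{KL}(\mu_t\|\pi^*)$, Grönwall's inequality finishes the proof. $\square$

## C Proofs for Section 4

### C.1 Reduction to Proposition 3.1

View $\mathbf x\in(\mathbb R^d)^P$ as a random vector on $\{1,\dots,P\}$ with the uniform measure. Its law is $\rho_{\mathbf x}$ and its squared $L^2$ norm is $|\mathbf x|^2/P$. On this probability space, Lemma A.1(a) says that $\nabla V(\mathbf x)=(\nabla f_{\rho_{\mathbf x}}(x^i))_{i\le P}$, and (1) says that $\nabla V$ is $K$-Lipschitz.

The particle algorithm is therefore (3) for the linear functional $\mu\mapsto\int V\,\mathrm d\mu$ in dimension $dP$. This functional has smoothness constants $(0,K)$, loss $\mathcal L^{(P)}$, and proximal Gibbs distribution $\mu_*^{(P)}$. For $\Phi(\mu)=\mathcal L^{(P)}(\mu)-P\mathcal L(\pi^*)$, Proposition 3.1 reads

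$$\frac{\mathrm d}{\mathrm dt}\Phi(\mu_t)\le-\frac12\mathsf{FI}(\mu_t\|\mu_*^{(P)})+5R_P.\tag{10}$$

### C.2 Proofs of Theorems 4.1 and 4.2

We need two known bounds on $\Phi$, neither of which involves the algorithm.

**Lemma C.1 ([CRW25, NLK⁺25]).** Let $\mu\in\mathcal P_2((\mathbb R^d)^P)$ have a positive smooth density and finite entropy. Then $\Phi(\mu)\ge0$. Under Assumption 2.3, also $\Phi(\mu)\le b+\frac1{2\alpha}\mathsf{FI}(\mu\|\mu_*^{(P)})$.

*Proof.* Let $\mathbf X\sim\mu$, and let $m=\mathbb E\rho_{\mathbf X}$ be the average of its marginals. Convexity gives $\mathbb EF(\rho_{\mathbf X})\ge F(m)$. Superadditivity and convexity of $\mathrm{Ent}$ give $\mathrm{Ent}(\mu)\ge P\,\mathrm{Ent}(m)$. Thus $\mathcal L^{(P)}(\mu)\ge P\mathcal L(m)\ge P\mathcal L(\pi^*)$.

For the upper bound, let $q_i$ be the conditional law of $X^i$ given the other particles. Let $V_i(y)$ be $V(\mathbf X)$ with $X^i$ replaced by $y$, and let $\nu_i\propto e^{-V_i}$. Assumption 2.3 gives
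$$V_i(y)-V(\mathbf X)\le f_{\rho_{\mathbf X}}(y)-f_{\rho_{\mathbf X}}(X^i)+b/P.$$
Integrate against $\pi^*(\mathrm dy)$, sum over $i$, and use the convexity bound $P\int f_{\rho_{\mathbf X}}\,\mathrm d(\pi^*-\rho_{\mathbf X})\le PF(\pi^*)-V(\mathbf X)$. After rearranging,

$$V(\mathbf X)-PF(\pi^*)\le b+\sum_i\Big(V(\mathbf X)-\int V_i\,\mathrm d\pi^*\Big).$$

Take expectations, noting that $\mathbb EV(\mathbf X)=\mathbb E\int V_i\,\mathrm dq_i$. The chain rule and the fact that conditioning increases $\mathrm{Ent}$ give $\mathrm{Ent}(\mu)\le\sum_i\mathbb E\,\mathrm{Ent}(q_i)$. Adding the two bounds,

$$\Phi(\mu)\le b+\sum_i\mathbb E\big[\mathsf{KL}(q_i\|\nu_i)-\mathsf{KL}(\pi^*\|\nu_i)\big]\le b+\frac1{2\alpha}\sum_i\mathbb E\,\mathsf{FI}(q_i\|\nu_i).$$

The last sum equals $\mathsf{FI}(\mu\|\mu_*^{(P)})$. $\square$

The lemma applies to $\mu_t$ for every $t>0$, because $\mu_t$ is a Gaussian convolution.

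*Proof of Theorem 4.1.* Integrate (10), using $\Phi(\mu_T)\ge0$ and $\Phi(\mu^0)=P\Delta_0^{(P)}$. Since $\mathsf{FI}$ is convex in its first argument,
$$\mathsf{FI}(\bar\mu_T\|\mu_*^{(P)})\le\frac1T\int_0^T\mathsf{FI}(\mu_t\|\mu_*^{(P)})\,\mathrm dt\le\frac{2P\Delta_0^{(P)}}T+10R_P.\qquad\square$$

*Proof of Theorem 4.2.* By (10) and Lemma C.1, $\frac{\mathrm d}{\mathrm dt}\Phi(\mu_t)\le-\alpha\Phi(\mu_t)+\alpha b+5R_P$. Apply Grönwall's inequality and divide by $P$. $\square$
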